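# Best-Effort Synthesis against Environments with Limited Views in Nondeterministic Planning Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A best-effort plan is one that no other plan strictly dominates. Existing algorithms for fully observable nondeterministic (FOND) domains compare plans against environments that remember every action of the agent. Their plans can be dominated when the environment knows less. We study deterministic strategies against environments with an arbitrary *view* of the history, assuming only that they know the time and their legal reactions. For every LTL$_f$ goal, and more generally every ω-regular union of a safety and a guarantee property, we compute one plan that is best-effort for all views at once, in time polynomial in the game arena. No other ω-regular goal admits such a plan in every domain. For environments that react only to the time and the current action, we classify all remaining ω-regular goals: existence of a best-effort plan is $\Sigma^1_2$-complete for persistence properties and $\Sigma^1_3$-complete for all others. For environments that also see the current state, existence is $\Sigma^1_3$-complete when an LTL goal is part of the input.

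## 1 Introduction

When no plan achieves a goal against every environment, an agent can still avoid plans that are *dominated*, i.e., that win against a strict subset of the environments beaten by another plan. Undominated plans are called admissible [6, 12] or best-effort [2]. For temporal goals they always exist, and they are no harder to compute than winning strategies [2]. De Giacomo, Parretti and Zhu [10] brought this theory to FOND domains with LTL$_f$ goals. Their plan follows a strong solution where there is one, and a cooperative solution elsewhere. The recent planner FONDANT [5] uses the same scheme.

These results concern an *omniscient* environment, whose reaction may depend on everything the agent has done. For strong solutions the assumption is harmless, because they are judged one play at a time. Dominance, however, compares two plays. Once two plans have chosen different actions, an omniscient environment may treat them differently forever, which excuses almost any risk. The environments described by planning domains, such as the weather or a slippery gripper, often respond only to the present situation. We ask whether doing one's best is still always possible, and still cheap, against them.

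We model what the environment can distinguish by a *view*, which always includes the time and the legal reactions. We call an ω-regular goal *tame* if it is the union of a safety and a guarantee property. All LTL$_f$ goals are tame. We prove the following:

- For a tame goal, one positional plan on the game arena is best-effort for every view simultaneously. It is computable in time polynomial in the arena (Theorems 1 and 2).
- For every other ω-regular goal, some domain has no best-effort plan against *Markov* environments, which see the time, the state and the action (Theorem 3).
- Against environments that see only the time and the action, there is a trichotomy. For each fixed ω-regular goal, existence of a best-effort plan is trivial, $\Sigma^1_2$-complete or $\Sigma^1_3$-complete (Theorem 4).
- Both completeness results also hold for Markov environments when the goal is part of the input (Theorem 5).

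Thus an agent with an LTL$_f$ goal need not know what its environment sees. Outside the tame goals the situation changes completely. For the goal $\Box\Diamond p$, the existence of a best-effort plan in one finite domain can depend on the model of set theory (Corollary 1).

Among restricted environments, the best studied are the *oblivious* ones, which fix their input sequence in advance. Damm and Finkbeiner [9] introduced dominance against them, and Brenguier [7] related it to weakest input assumptions. Such questions can be decided with tree automata [9, 16]. Hunter, Pérez and Raskin [17] study regret against positional and oblivious adversaries. Temporal environment specifications [2, 3] restrict which plays can occur, whereas a view allows every play and restricts how plays are correlated. Brenguier, Pauly, Raskin and Sankur [8] limit the information of the *agent*, and show that admissible strategies may then fail to exist. Our agent has full observability.

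Our algorithm builds on the classical link between Bayes optimality and admissibility [25], which also appears in stochastic best-effort planning [1, 4]. That link does not suffice here, since one plan may improve on another only on a null set of environments. We close the gap by showing that dominance orders certain hitting times pointwise. Our lower bounds compare nodes at equal depth in a strategy tree, as in distributed synthesis [21], and encode computations in the style of Harel [15]. The new point is that dominance itself can enforce these comparisons.

**Running Example.** Consider a small variant of the assembly task of [10]. A robot must bring a block to a table and then place it. The action *carry* surely brings the block to the table. The action *toss* either has the same effect or breaks the block. The action *place* either completes the arch or, if a human interferes, breaks the block.

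Tossing is best-effort in the sense of [10], and the algorithm given there may return it, because the human might cooperate only with robots that toss. If the human responds only to the current situation, carrying strictly dominates tossing.

## 2 Preliminaries

**Traces and Goals.** A *goal* is an ω-regular set $L$ of infinite traces over a finite set of fluents. An LTL formula denotes its set of models. As in [10], an LTL$_f$ formula denotes the traces having a finite prefix that satisfies it. In the usual topology, open sets are *guarantee* properties, closed sets are *safety* properties, and countable unions of closed sets are *persistence* properties. A goal is *tame* if it is the union of an open and a closed set.

For example, $\Diamond p\lor\Box q$ is tame. The goal $\Diamond p\land\Box q$ is a persistence property that is not tame, and $\Box\Diamond p$ is not a persistence property.

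**Automata.** Every goal is recognized by a deterministic parity automaton [14]. Every LTL$_f$ formula has a DFA of doubly exponential size [11]. A *cycle* is a nonempty closed walk, and is accepting if its infinite repetition is. A *trap* is a set of states closed under transitions.

We use Landweber's theorem [19] in complemented form. A goal is a persistence property iff it has a deterministic co-Büchi automaton. This holds iff, in a deterministic parity automaton for the goal, no reachable rejecting cycle has all its states on one accepting cycle.

**The Analytical Hierarchy.** Let $X,Y,Z$ range over $\{0,1\}^\omega$. The $\Sigma^1_2$ and $\Sigma^1_3$ sets of integers are those definable as
$$\exists X\,\forall Y\,\exists k\,\forall m\;\Phi \qquad\text{and}\qquad \exists X\,\forall Y\,\exists Z\,\forall k\,\exists m\;\Phi,$$
respectively, where $\Phi$ is decidable with the quantified sequences as oracles [23]. Completeness refers to computable many-one reductions.

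## 3 Framework

### 3.1 Nondeterministic Planning Domains and Views

Following [10], a domain is a tuple $\mathcal D=(2^{\mathcal F},s_0,Act,React,\alpha,\beta,\delta)$. In state $s$, the agent picks an action $a$ from the nonempty set $\alpha(s)$. The environment then picks a reaction $r$ from the nonempty set $\beta(s,a)$, and the next state is $\delta(s,a,r)$. Distinct reactions lead to distinct states. The fluents $\mathcal F$ include those of the goal.

A *play* is an infinite legal sequence $s_0a_0r_0s_1\cdots$. It is *winning* if its state trace, restricted to the goal's fluents, is in $L$. A *history* $h$ of length $|h|=t$ is a prefix ending in $s_t$. A *plan* $\sigma$ maps histories to legal actions. A *choice point* is a pair $(h,a)$ with $a$ legal after $h$.

**Definition 1.** A *view* is an equivalence relation $\sim$ on choice points such that equivalent points have the same length and the same legal reactions. The set $\Gamma_\sim$ of *environments* consists of all maps from choice points to legal reactions that are constant on each class.

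A view need not be computable and need not have perfect recall. Three views have names:

- The *omniscient* view is equality. It gives the setting of [10].
- The *Markov* view identifies points with the same length, last state and action.
- The *action* view identifies points with the same length, action and legal reactions.

When each action has a fixed list of outcomes, an environment for the action view is a table giving the outcome of each action at each time.

A plan $\sigma$ and an environment $\gamma$ determine a play $\mathrm{Play}(\sigma,\gamma)$. Every play has exactly one choice point of each length, which gives the following property.

**(Splicing)** Suppose the first $t$ steps of a play $\pi$ are consistent with $\gamma\in\Gamma_\sim$. Then some $\gamma'\in\Gamma_\sim$ is consistent with all of $\pi$ and agrees with $\gamma$ on all choice points of length less than $t$.

### 3.2 Best-Effort Synthesis under a View

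**Definition 2.** Let $\mathrm{Win}_\sim(\sigma)$ be the set of $\gamma\in\Gamma_\sim$ such that $\mathrm{Play}(\sigma,\gamma)$ is winning. A plan $\sigma'$ *dominates* $\sigma$ if $\mathrm{Win}_\sim(\sigma')\supseteq\mathrm{Win}_\sim(\sigma)$, and *strictly dominates* it if the inclusion is strict. A plan is *best-effort for* $\sim$ if no plan strictly dominates it. It is *universally best-effort* if it is best-effort for every view.

By splicing with $t=0$, the plans that win against all environments are the same for every view. If such strong solutions exist, they are exactly the best-effort plans. In general, each view refines the notion of [10].

**Proposition 1.** *A plan that is best-effort for some view is best-effort for the omniscient view.*

*Proof.* Let $\sigma'$ strictly dominate $\sigma$ for the omniscient view, and let only $\sigma'$ win against $\gamma$. Let $h$ be the longest common history of the two plays. The plans choose different actions at $h$, after which an omniscient environment can treat them independently. So either all continuations of $h$ under $\sigma$ lose, or all continuations under $\sigma'$ win.

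Fix any view. Take an environment for it that is consistent with $\mathrm{Play}(\sigma',\gamma)$ in the first case, and with $\mathrm{Play}(\sigma,\gamma)$ in the second. Against it, both plans reach $h$ and only $\sigma'$ wins. Dominance is inherited by every view, so $\sigma'$ strictly dominates $\sigma$ for this view too. ∎

## 4 Synthesizing Universally Best-Effort Solutions

### 4.1 Games for Tame Goals

We first describe the automata of the three kinds of goals, in the manner of Landweber and Wagner [19, 24].

**Lemma 1.** *Let $L$ be recognized by a deterministic parity automaton whose states are all reachable.*

*(a) If $L$ is tame, the automaton has traps $B$ and $R$ such that a trace is in $L$ iff its run avoids $B$ or visits $R$.*

*(b) If $L$ is not tame, there are nonempty words $u_0,v_0,u_1,v_1,u_2,v_2$ with*
$$u_0v_0^\omega\notin L,\qquad u_0v_0^*u_1v_1^\omega\subseteq L,\qquad u_0v_0^*u_1v_1^*u_2v_2^\omega\cap L=\emptyset .$$

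*(c) If $L$ is not a persistence property, there are nonempty words $u,v,w$ with*
$$u(v^*w)^\omega\subseteq L,\qquad u\{v,w\}^*v^\omega\cap L=\emptyset.$$

*Proof.* Let $B$ consist of the states reachable from a rejecting cycle, and $R$ of the states from which every word is accepted. Both are traps.

Suppose no accepting cycle meets $B\setminus R$. A run that avoids $B$ or visits $R$ is accepting. Conversely, an accepting run that enters $B$ contains an accepting cycle in $B$, so it visits $R$. Thus the description in (a) holds, and it shows that $L$ is tame.

Suppose instead that an accepting cycle meets $B\setminus R$. This cycle is reachable from a rejecting cycle and can reach a rejecting cycle, which gives the words in (b). In this case $L$ is not tame. Indeed, let $L=O\cup C$ with $O$ open and $C$ closed. Each trace $u_0v_0^ku_1v_1^\omega$ is a limit of traces outside $L$, so it lies in $C$. Then the limit $u_0v_0^\omega$ lies in $C$, a contradiction.

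For (c), Landweber's theorem gives a rejecting cycle contained in an accepting cycle. Let $v$ and $w$ label them from a common state, and let $u$ lead to that state. ∎

For an LTL$_f$ goal we can use its DFA directly. We make the final states absorbing, let $R$ be the set of final states, and let $B$ be the set of all states.

The *arena* is the product of the domain with the automaton. Write $Q$ for its states, $q_0$ for its initial state and $q[a,r]$ for successors, and lift $B$ and $R$ to $Q$. Since both sets are traps, the goal is the Büchi condition with accepting set $R\cup(Q\setminus B)$.

The adversarial winning region $W$ and a positional strategy $\kappa_{adv}$ that wins from all of $W$ are computable in polynomial time [14]. Note that $R\subseteq W$.

### 4.2 Synthesis Technique

For $V:Q\to\mathbb R$, let $\overline V(q,a)$ be the average of $V(q[a,r])$ over the legal reactions $r$.

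**Algorithm 1.** Given a domain and a tame goal:

1. Construct the arena, and compute $W$ and $\kappa_{adv}$.
2. Solve $V(q)=1$ for $q\in W$, and $V(q)=\frac12\max_a\overline V(q,a)$ for $q\notin W$. For $q\notin W$, let $\mathrm{Opt}(q)$ be the set of maximizing legal actions.
3. Compute the largest $P\subseteq Q\setminus(B\cup W)$ such that every $q\in P$ has a successor $q[a,r]\in P$ with $a\in \mathrm{Opt}(q)$.
4. Solve $U(q)=0$ for $q\notin P$, and $U(q)=1+\frac12\max_{a\in \mathrm{Opt}(q)}\overline U(q,a)$ for $q\in P$.
5. On $W$, let $\kappa=\kappa_{adv}$. On $P$, let $\kappa(q)$ be a maximizer from step 4. Elsewhere, let $\kappa(q)$ be any action in $\mathrm{Opt}(q)$.
6. **Return** the plan $\sigma$ induced by $\kappa$.

For LTL$_f$ goals $P$ is empty, so steps 3 and 4 can be omitted.

**Theorem 1 (Correctness).** *For every domain and every tame goal, the plan returned by Algorithm 1 is universally best-effort.*

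### 4.3 Correctness

Fix a view and a plan $\sigma'$ that dominates $\sigma$. We must show that $\sigma$ dominates $\sigma'$.

For an environment $\gamma$, let $\tau(\gamma)$ be the first time at which $\mathrm{Play}(\sigma,\gamma)$ is in $W$. Let $\theta(\gamma)$ be the first time at which it is outside $P$. Both may be infinite. Define $\tau'$ and $\theta'$ likewise for $\sigma'$.

Draw $\gamma$ at random by giving each class of the view an independent, uniformly distributed legal reaction. We need two facts about this distribution.

**(F1)** Under any plan, the play is distributed as in the Markov decision process with uniform reactions. This holds because the history of length $t$ depends only on classes of smaller length, so the next reaction is independent of it.

**(F2)** A nonempty event determined by the first $t$ steps of the two plays has positive probability. This holds because it depends on finitely many classes.

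Steps 2 and 4 solve discounted Bellman equations, so the following standard facts apply [22]. The maximum of $\mathbb E[2^{-\tau}]$ over all plans is $V(q_0)$. A plan attains it iff it uses only Opt actions on the histories it generates before reaching $W$. Among such plans, $\sigma$ maximizes $\mathbb E[\sum_{t<\theta}2^{-t}]$.

**Lemma 2.** *For every environment, $\tau'=\tau$. Moreover, $\sigma'$ uses only Opt actions before reaching $W$.*

*Proof.* Suppose $t=\tau(\gamma)<\tau'(\gamma)$. At time $t$ the play of $\sigma'$ is outside $W$, so it has a losing continuation consistent with $\sigma'$. Splice this continuation into $\gamma$. The first $t$ steps of both plays are unchanged. Hence $\sigma$ still reaches $W$ and wins, while $\sigma'$ loses. This contradicts dominance, so $\tau'\le\tau$ everywhere.

By (F1), $\mathbb E[2^{-\tau'}]\le V(q_0)=\mathbb E[2^{-\tau}]$. Thus $\tau'=\tau$ almost surely, and $\sigma'$ is optimal, which gives the second claim. For each $t$, the event $\tau'=t<\tau$ is null and is determined by the first $t$ steps. By (F2) it is empty. ∎

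**Lemma 3.** *If $\sigma'$ wins against $\gamma$ and $\tau'(\gamma)=\infty$, then $\theta'(\gamma)=\infty$. Moreover, $\theta'=\theta$ for every environment.*

*Proof.* A winning play that avoids $W$ avoids $R$, so it avoids $B$. By Lemma 2, such a play of $\sigma'$ uses only Opt actions. Its set of states therefore satisfies the condition in step 3 and is contained in $P$. This proves the first claim.

Suppose $\theta(\gamma)>t$. For $q\in P$ the maximum in step 4 is positive, so the action $\kappa(q)$ has a successor in $P$. Hence the first $t$ steps of $\mathrm{Play}(\sigma,\gamma)$ extend to a play of $\sigma$ that stays in $P$ forever. Splice this play into $\gamma$ to obtain $\gamma'$.

Against $\gamma'$ the plan $\sigma$ avoids $B$ and $W$, so it wins with $\tau(\gamma')=\infty$. By dominance and Lemma 2, $\sigma'$ wins with $\tau'(\gamma')=\infty$. The first claim gives $\theta'(\gamma')=\infty$, and so $\theta'(\gamma)>t$. Thus $\theta'\ge\theta$ everywhere.

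Since $\sigma'$ uses Opt actions, the optimality of $\sigma$ in step 4 gives $\theta'=\theta$ almost surely. By (F2), each event $\theta=t<\theta'$ is then empty. ∎

*Proof of Theorem 1.* Suppose $\sigma'$ wins against $\gamma$. If $\tau'(\gamma)<\infty$, then $\sigma$ reaches $W$ by Lemma 2, and wins. Otherwise $\theta(\gamma)=\infty$ by Lemma 3, so $\sigma$ avoids $B$ and again wins. ∎

### 4.4 Computational Complexity

**Theorem 2.** *For tame goals, a universally best-effort plan is computable in time polynomial in the arena. For LTL$_f$ goals, this is exponential in the number of fluents and doubly exponential in the formula.*

*Proof.* Steps 1 and 3 are polynomial fixpoint computations. Steps 2 and 4 are linear programs of polynomial size [22]. ∎

These bounds match the lower bounds that already hold for the omniscient view [10].

The assumption that the environment knows the time cannot be dropped. Take two actions $a$ and $b$, each of which either reaches the goal or leaves the state unchanged. Identify the choice points at time $t$ of plays beginning with $a$ and those at time $t+1$ of plays beginning with $b$. A plan beginning with $b$ then has one extra attempt, so it strictly dominates every plan beginning with $a$. The symmetric identification reverses this, and no plan is best-effort for both.

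**Running Example (cont.).** The region $W$ consists of the states where the arch is complete. The state with the block on the table has value $1/4$. So *carry* has value $1/8$ and *toss* has value $1/16$, and Algorithm 1 carries the block.

## 5 Beyond Tame Goals

We now show that Theorem 1 extends to no other ω-regular goal, and we determine how hard the existence problem becomes.

**Theorem 3.** *A goal is tame iff every domain has a best-effort plan for it under the Markov view.*

*Proof.* One direction is Theorem 1. For the other, take the words of Lemma 1(b). The domain spells $u_0$ and then enters a cycle spelling $v_0$. After any lap the agent may leave, along a path spelling $u_1$, to a cycle spelling $v_1$. After any lap of that cycle, the environment may divert the play to spell $u_2v_2^\omega$. All other steps are deterministic.

A plan that never leaves always loses. A plan that leaves after $k$ laps wins iff it is never diverted. Leaving after $k+|v_1|$ laps exposes the agent to diversion at a strict subset of the same times, so it is strictly better. ∎

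**Theorem 4 (Trichotomy).** *Fix an ω-regular goal $L$. Consider the problem of deciding whether a given domain has a best-effort plan for $L$ under the action view.*

1. *If $L$ is tame, the answer is always yes.*
2. *If $L$ is a persistence property but is not tame, the problem is $\Sigma^1_2$-complete.*
3. *If $L$ is not a persistence property, the problem is $\Sigma^1_3$-complete.*

**Theorem 5.** *Given a domain and an LTL goal, existence of a best-effort plan under the Markov view is $\Sigma^1_3$-complete. For goals $\Box\psi\land\Diamond p$, where $p$ is a fluent and $\psi$ has no temporal operator other than Next, it is $\Sigma^1_2$-complete.*

To prove these theorems, we encode $\Sigma^1_j$ statements, for $j\in\{2,3\}$, as constraints on trees (Section 5.1). We then enforce the constraints through dominance (Section 5.2) and realize the construction in planning domains (Section 5.3). The upper bounds are in Section 5.4.

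Throughout, an event happens *often enough* if it happens at least once when $j=2$, and infinitely often when $j=3$.

### 5.1 Tree Systems

Let $Dir=\{0,1\}\times\{0,1\}^2$, with bitwise addition $\oplus$. We write a direction as $d=(y,z)$. A *tree system* consists of:

- a finite set $\Omega$ of labels, some of which are *green* and some *red*;
- a nonempty set $I\subseteq\Omega$ of initial labels;
- a relation $E\subseteq\Omega\times Dir\times\Omega$ in which every pair $(c,d)$ has a successor;
- a relation $H\subseteq\Omega\times\Omega$;
- a *checksum* $\chi:\Omega\to Dir$ that is zero on $I$ and satisfies $\chi(c')=\chi(c)\oplus d$ whenever $(c,d,c')\in E$.

A *tree* is a map $T:Dir^*\to\Omega$ with $T(\epsilon)\in I$ and $(T(u),d,T(ud))\in E$ for all $u,d$. Thus $\chi(T(u))$ is the sum of the letters of $u$.

Two words are *neighbors* if they have equal length and differ in exactly one position. A tree is *coherent* if $(T(u),T(u'))\in H$ for all neighbors $u,u'$. A branch is *accepting* if its labels are never red and are green often enough. A tree is *good* if it is coherent and every $Y\in\{0,1\}^\omega$ is the $y$-component of some accepting branch.

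**Lemma 4.** *Let $A$ be a $\Sigma^1_j$ set, with $j\in\{2,3\}$. From $n$ one can compute a tree system that has a good tree iff $n\in A$.*

*Proof.* We first build a deterministic, nonhalting, one-tape machine $M$. Cell $i$ of its one-way infinite tape initially holds $(X_i,Y_i,Z_i)$ and a blank work symbol. The machine *signals* green or red by entering a corresponding state on cell 0. It uses the normal form of $A$ as follows.

- For $j=3$, it searches, for $k=0,1,\dots$ in turn, for an $m$ satisfying $\Phi$. It signals green after each success.
- For $j=2$, it searches for the least $k$ with $Z_k=1$ and signals green on finding it. It then searches for an $m$ violating $\Phi$, and signals red on finding one.

In both cases,
$$n\in A\iff\exists X\,\forall Y\,\exists Z:\ M\text{ never signals red, and signals green often enough.}\tag{1}$$

We may assume that $M$ does not move in its first step, so cell $i\ge1$ is still untouched at time $i$. The *content* of a cell includes the control state if the head is there. The next content is a function $g(l,s,r)$ of the contents of the cell and its two adjacent cells. An adjacent cell that is absent or does not carry the head can be replaced by a dummy symbol $\bot$. Extend $g$ arbitrarily to a total function.

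Read the direction at position $t$ as $(Y_t,(Z_t,m_t))$, and call $m_t$ the *marker*. A node of depth $t$ has *index* $i$ if its markers are $0^i1^{t-i}$. It is a *cell node* if $i<t$ and a *spine node* if $i=t$. Nodes with any other markers are *junk*.

A label records the checksum, the kind of node, the index modulo 3 and whether the index is 0. The sets $I$ and $E$ keep these data correct. A label also carries a bit $\xi$ and three contents $l,s,r$. The values $\xi,l,r$ are unconstrained by $I$ and $E$, except that $l=\bot$ at index 0. The value $s$ obeys these rules:

- A spine node has $s=\bot$.
- A cell node whose parent is a spine node holds an initial content. This is formed from the parent's $\xi$ and the $Y$ and $Z$ bits of the last direction, with the initial control state added at index 0.
- Any other cell node holds $g(l,s,r)$, computed from its parent.

The relation $H$ imposes two conditions on a pair $(c,c')$. First, $\xi(c)=\xi(c')$. Second, suppose that neither label is junk, that their checksums differ only in the marker bit, and that the index of $c'$ exceeds that of $c$ by 1 modulo 3. Then $r(c)=s(c')$ and $l(c')=s(c)$.

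A cell node of index 0 is green or red if its content $s$ shows that signal. Junk is red. No other label is colored.

Any two words of equal length are connected by a chain of neighbors. So in a coherent tree $\xi$ depends only on the depth, and defines a sequence $X$. The second condition applies exactly to neighbors with the same $Y$ and $Z$ bits and with indices $i$ and $i+1$. It says that $l$ and $r$ are correct copies. By induction on $t$, the cell node of index $i$ and depth $t$ holds the content of cell $i$ at time $t-1$ in the run of $M$ on $(X,Y,Z)$. Conversely, these contents define a coherent tree for every $X$.

An accepting branch avoids junk and meets a cell node of index 0, so its markers are $1^\omega$. The colors on such a branch are the signals of $M$. The lemma now follows from (1). ∎

### 5.2 Enforcing Constraints by Dominance

We associate with a tree system a game, the *duel*, played in rounds against a fixed *scenario*. For each round $t$, the scenario gives five variables:

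- a *release* bit $x_t$;
- the two components $y_t$ and $z_t$ of a direction $d_t$;
- an *echo* $c_t\in\Omega\cup\{\sharp,\mathit{alarm}\}$;
- a *flag* bit $f_t$.

The new symbol $\sharp$ counts as both green and red. In each round the agent announces a move, and then reads those variables of the round that the move prescribes. It learns nothing else. Its first move also commits it to one of three roles.

**Builder.** The agent reads all variables. If an earlier release bit was 1, it must announce $a_t=\sharp$. Otherwise it announces a label, subject to $a_0\in I$ and $(a_{t-1},d_{t-1},a_t)\in E$. A round is *fatal* unless $c_t=a_t$ and $f_t$ is 1 exactly when $a_t$ is red.

**Prober.** In each round the agent makes one of three moves.

- It *requests* a direction and reads $d_t$. It *succeeds* if $d_t$ differs from the request.
- It *skips* and reads nothing. This is allowed only once.
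- Having skipped earlier, it *bets* on a pair $(c,c')\notin H$ with $\chi(c)\ne\chi(c')$, and reads $c_t$. The round is fatal if $c_t\in\Omega\setminus\{c,c'\}$ and $\chi(c_t)\in\{\chi(c),\chi(c')\}$. Otherwise it succeeds.

**Challenger.** In each round the agent requests a bit and reads $y_t$ and $f_t$. It succeeds if $y_t$ differs from the request or $f_t=1$.

After succeeding, a prober or challenger may *wait*, reading nothing, for as long as it likes. It may then start to *hold*, and must hold forever after. While holding it reads $c_t$, and the round is fatal if $c_t=\mathit{alarm}$. The move *hold* counts as green. After a fatal round, every role has only a dummy move.

The agent wins if no round is fatal and it announces green often enough. A strategy is *maximal* if no strategy wins on a strict superset of its winning scenarios.

**Lemma 5.** *The duel has a maximal strategy iff the tree system has a good tree.*

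*Proof.* A builder defines a tree $T$, where $T(u)$ is its announcement after directions $u$ with no release and no fatal round. For all sequences $x$ and $d$, there is exactly one scenario $\langle T,x,d\rangle$ with these release bits and directions on which the builder has no fatal round. If $x\neq0^\omega$, the builder wins on it, because $\sharp$ is green. If $x=0^\omega$, it wins iff branch $d$ is green often enough. Write $\mathrm{Win}(T)$ for this nonempty set of winning scenarios. None of them contains an alarm.

*Claim 1. No builder strictly dominates another.* Builders with the same tree win on the same scenarios. If $T(u)\ne T'(u)$, take $d$ extending $u$, and let the first release occur in round $|u|$. Then $\langle T,x,d\rangle\in\mathrm{Win}(T)\setminus\mathrm{Win}(T')$. By symmetry, the two sets are incomparable.

*Claim 2. Every prober and every challenger is strictly dominated.* If it never wins, any builder strictly dominates it. Otherwise, take a winning scenario, and let $t$ be the first round in which it holds. Modify the strategy after the observations that precede this round, so that it waits in round $t$ and holds from round $t+1$. No winning scenario is lost. The scenario obtained by changing $c_t$ to *alarm* is gained.

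Say that a strategy *covers* $T$ if it wins on all of $\mathrm{Win}(T)$.

*Claim 3. Some prober covers $T$ iff $T$ is not coherent.* Suppose $u$ and $u'$ differ only at position $i$, and $(T(u),T(u'))\notin H$. The prober requests the letters of $u$, except that it skips round $i$. In round $|u|$ it bets on $(T(u),T(u'))$. It holds as soon as it has succeeded.

Consider a scenario in $\mathrm{Win}(T)$. If a request is refused, the prober succeeds. Otherwise the echo in round $|u|$ is either $\sharp$ or $T(u'')$, where $u''$ agrees with $u$ outside position $i$. The checksum determines $u''$ among such words. So the bet succeeds, and the prober covers $T$.

Conversely, let $T$ be coherent, and run any prober while granting all its requests. If it never bets, it loses on a scenario $\langle T,x,d\rangle$ that grants the requests and has $x_0=1$.

Otherwise it bets on some $(c,c')$ in a round $t$. Fill the skipped position in two ways, to obtain words $u$ and $u'$ of length $t$ with sums $\chi(c)$ and $\chi(c')$. These words are neighbors, so $(T(u),T(u'))\ne(c,c')$. Say $T(u)\ne c$; the other case is symmetric. Also $T(u)\neq c'$, since their checksums differ. Take $d$ extending $u$, with the first release in round $t$. The bet is fatal on $\langle T,x,d\rangle\in\mathrm{Win}(T)$.

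*Claim 4. Some challenger covers $T$ iff some $Y$ is the $y$-component of no accepting branch.* Until it succeeds, a challenger sees only its own requests and zero flags. Its requests therefore form a fixed sequence $Y$. It fails to succeed on a scenario of $\mathrm{Win}(T)$ exactly when that scenario has $y$-component $Y$ and all flags 0. Since $\sharp$ is red, these are the scenarios $\langle T,0^\omega,d\rangle$ in which $d$ is an accepting branch with $y$-component $Y$. If there is one, the challenger does not cover $T$. If there is none, the challenger that requests $Y$ and holds after succeeding covers $T$.

By Claim 2, only builders can be maximal. By Claims 1 and 2, a builder is maximal iff no prober or challenger covers its tree. By Claims 3 and 4, this holds iff its tree is good. ∎

### 5.3 Hardness

The rules of the duel can be tracked by a finite deterministic *monitor*. It stores the role, the last label and direction, and the status of release, skipping, success, holding, green announcements and fatal rounds.

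*Hardness in Theorem 4.* Each round takes six steps. The first is a deterministic action announcing the move. In step $k$ of the remaining five, the agent performs $read_k$ if the move prescribes reading the $k$-th variable, and a deterministic action *pass* otherwise. The reactions to $read_k$ are the values of that variable. The state stores the monitor, the data of the current round and the last reaction. Preconditions enforce the rules.

Under the action view, an environment chooses exactly one value for each variable in each round. So environments are scenarios, and plans are strategies of the duel. It remains to set the fluents of $L$. We add a deterministic component that prints one letter per step. This does not affect the action view.

If $L$ is not tame, take $j=2$ and the words of Lemma 1(b). Let the *phase* be 2 after a fatal round. Otherwise let it be 1 if green has been announced, and 0 if not. The phase never decreases, and the agent wins iff its final value is 1. The component prints $u_0$ followed by copies of $v_0$. If the phase exceeds $i$ at the end of a copy of $v_i$, it continues with $u_{i+1}$ followed by copies of $v_{i+1}$. The trace is in $L$ iff the final phase is 1.

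If $L$ is not a persistence property, take $j=3$ and the words of Lemma 1(c). The component prints $u$ followed by blocks. The next block is $w$ if green was announced during the previous block and no round has been fatal. Otherwise it is $v$. Again the trace is in $L$ iff the agent wins the duel.

In both cases, Lemmas 4 and 5 give $\Sigma^1_j$-hardness. ∎

*Hardness in Theorem 5.* The environment now sees the state, so we move the monitor into the goal. In each round the agent announces a monitor state together with its move, and the next domain state records this announcement. The play then passes through five fixed states $b_1,\dots,b_5$. At $b_k$ the agent chooses $read_k$ or *pass*. The next state records $k$ and the value read, if any, and this record is erased in the following step. All plays visit $b_k$ at the same times, and only the actions $read_k$ are nondeterministic. So Markov environments are again scenarios.

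A separate initial state permits only correct first announcements. The formula $\psi$ checks, at the start of each round, that the move is allowed, that the prescribed variables are read, that the round is not fatal, and that the next announced monitor state is correct. This needs bounded lookahead, so Next suffices. Let $p$ mark green announcements. The goal is $\Box\psi\land\Diamond p$ for $j=2$, and $\Box\psi\land\Box\Diamond p$ for $j=3$.

Plans that obey the rules are strategies of the duel, with the same winning scenarios. Any other plan loses whenever it breaks a rule. It is therefore dominated by an obedient plan that follows it up to its first violation. Consequently, a best-effort plan exists iff the duel has a maximal strategy. ∎

### 5.4 Membership

Fix the action view or the Markov view. Plans and environments can be coded by binary sequences, and winning is arithmetical in these codes. A best-effort plan exists iff
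$$\exists\sigma\,\forall\sigma'\,\big[\exists\gamma\,(\sigma\text{ wins and }\sigma'\text{ loses})\ \lor\ \forall\gamma\,(\sigma'\text{ wins}\Rightarrow\sigma\text{ wins})\big].$$
This statement is $\Sigma^1_3$. For persistence goals, determinacy saves a quantifier.

**Lemma 6.** *Given a domain and a deterministic co-Büchi automaton for the goal, existence of a best-effort plan under either view is $\Sigma^1_2$.*

*Proof.* For a plan $\sigma$, let $C_\sigma$ be the set of plays that are consistent with some $\gamma\in\mathrm{Win}_\sim(\sigma)$. By König's lemma, $\pi\in C_\sigma$ iff there is an $n$ such that the following holds for all $m$. Some assignment to the classes of length less than $m$ is consistent with $\pi$, and makes $\sigma$ avoid the rejecting automaton states between times $n$ and $m$. Hence $C_\sigma$ is arithmetical in $\sigma$, uniformly.

Let $G_\sigma$ consist of the plays that are winning or lie outside $C_\sigma$. A plan dominates $\sigma$ iff all its plays lie in $G_\sigma$. Call a history *secure* if the agent can force $G_\sigma$ from it against an omniscient opponent. Borel games of perfect information are determined [20]. So from every other history, the opponent can force the complement of $G_\sigma$.

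Call $(\gamma,\pi)$ an *opportunity* if $\sigma$ loses against $\gamma$, and $\pi$ is a winning play consistent with $\gamma$. An *offshoot* of $\pi$ is a history obtained from a choice point on $\pi$ by any legal reaction. We claim that $\sigma$ is strictly dominated iff some opportunity has only secure offshoots.

If $\sigma'$ strictly dominates $\sigma$, take an environment $\gamma$ against which only $\sigma'$ wins, and let $\pi=\mathrm{Play}(\sigma',\gamma)$. Then $\sigma'$ shows that every offshoot is secure. Conversely, given such an opportunity, follow $\pi$ until the reactions first deviate from it, and force $G_\sigma$ from there. This plan dominates $\sigma$ and wins against $\gamma$.

It follows that a best-effort plan exists iff there are a plan $\sigma$, a set $N$ of histories and opponent strategies $(\rho_h)_{h\in N}$ such that:

1. for each $h\in N$, every play that extends $h$ and follows $\rho_h$ lies outside $G_\sigma$;
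2. every opportunity has an offshoot in $N$.

The objects $\sigma$, $N$ and $(\rho_h)$ are coded by one sequence. Both conditions quantify universally over sequences and have an arithmetical matrix. The statement is therefore $\Sigma^1_2$. ∎

This completes the proofs of Theorems 4 and 5. We record two consequences of the construction. The first parallels independence results of Finkel for other kinds of automata [13].

**Corollary 1.** *There is a domain for which ZFC proves that the goal $\Box\Diamond p$ has a best-effort plan under the action view iff there is a non-constructible real. If ZFC is consistent, the existence of this plan is independent of ZFC.*

*Proof.* The constructible reals form a $\Sigma^1_2$ set, so the existence of a non-constructible real is a $\Sigma^1_3$ sentence. This sentence is false in the constructible universe and true after adding a Cohen real [18]. Apply our reduction, whose correctness was proved in ZFC. ∎

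**Corollary 2.** *For every fixed goal that is not tame, it is undecidable whether a domain has a finite-state plan that is best-effort under the action view.*

*Proof.* In Lemma 4 take $j=2$, and let $M$ ignore $X,Y,Z$ and simulate a given machine. If that machine halts, $M$ returns to cell 0 and stays there, signaling green. If it does not halt, there is no good tree and hence no best-effort plan.

If it halts, $M$ uses boundedly many cells and its configuration is eventually constant. The good tree for $X=0^\omega$ is then computed by a finite automaton, which stores bounded counters and the input symbols of three cells. Its builder is a finite-state best-effort plan. ∎

## 6 Conclusion

We have determined for which ω-regular goals best-effort plans always exist when the environment knows the time but may see little else. For tame goals, including all LTL$_f$ goals, a single plan serves every view, within the complexity bounds already known for the omniscient one. For every other goal, existence under the action view is complete for the second or third level of the analytical hierarchy.

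Our hardness results for the Markov view take the goal as part of the input, and we leave the classification of fixed goals for that view open. We have not implemented Algorithm 1. For LTL$_f$ goals it replaces the cooperative game of [10] with one discounted decision process, so a natural next step is to measure its overhead in a symbolic planner.
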